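\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\trace}[1]{\texttt{trace}\left( #1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Costs and Limit Distributions for the Optimal Placement of Many Point Control Devices in Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal placement of many point actuators for the linear quadratic control of second-order parabolic equations in dimension $d\le3$. The generator is $H^2$-regular, may have variable coefficients, and may be unstable. The state is penalized by a positive continuous weight. Both the number $N$ of devices and their total gain $\gamma$ are constrained. We treat the weighted trace of the Riccati operator with a trace-class weight, its Schatten norms of order $p>d/2$ with $p\ge1$, and its operator norm. For each criterion we find the leading term of the minimum as $N,\gamma\to\infty$ and $\gamma N^{-4/d}\to\tau\in[0,\infty]$, in terms of a constant-coefficient cell problem. All asymptotically optimal designs share one explicit limit distribution of devices when $\tau=\infty$, and one explicit limit distribution of gain when $\tau=0$. When $0<\tau<\infty$, both distributions are unique for the weighted trace and for finite $p$, provided that an explicit function of the data has null level sets.
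\end{abstract}

\section{Introduction}
This work asks where the actuators of a diffusion process should be placed when there are many of them, and how a limited gain should be shared among them. As in \cite{cheung}, a \emph{control device} is an actuator or a sensor. Let $\Omega\subset\R^d$ be a bounded domain with $d\le3$. For devices with locations $x_i$ and gains $g_i>0$, the linear quadratic regulator minimizes
\begin{equation}\label{eq:cost}
\int_0^{+\infty}\Big[\int_\Omega q(x)|z(t,x)|^2dx+\sum_i g_i^{-1}|u_i(t)|^2\Big]dt
\end{equation}
subject to
\begin{equation}\label{eq:state}
\frac{\partial z}{\partial t}=\bA z+\sum_i u_i(t)\delta_{x_i},\qquad z(0)=z_0,
\end{equation}
where $q>0$ and $\bA$ is an elliptic operator with diffusion matrix $\kappa(x)$. We record the design as the measure $\mu=\sum_i g_i\delta_{x_i}$. For a stabilizing design the least cost is $(z_0,\bX(\mu)z_0)$, where $\bX=\bX(\mu)$ solves the operator-valued Riccati equation
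$$
\bA^*\bX+\bX\bA-\bX\Big(\sum_i g_i\,\delta_{x_i}\otimes\delta_{x_i}\Big)\bX+q=\mathbf 0
$$
in the sense of \cite[Chapter 2]{LT}. The same equation arises for a Kalman--Bucy filter with point sensors of precision $g_i$. The design problem is
\begin{equation}\label{eq:design}
\min_\mu\ \cJ(\mu)\qquad\text{subject to}\qquad \#\mu\le N,\quad \sum_i g_i\le\gamma,
\end{equation}
where $\#\mu$ is the number of devices and $\cJ$ is a weighted trace or a norm of $\bX(\mu)$. For devices with normalized profiles, $\sum_i g_i=\trace{\bB\mathbf R^{-1}\bB^*}$. The second constraint is therefore the point-device form of the trace constraint in \cite{cheung}.

Riccati-based placement goes back to \cite{bensoussan}. Existence and approximation of optimal locations were established in \cite{morris}. Descent methods for actuator shapes were developed in \cite{KKS,AW}, and existence for semilinear systems in \cite{EM}. Much less is known about the optimizers themselves. Uniqueness is obtained in \cite{belabbas} for generic stable finite-dimensional systems at small gain, and in \cite{PTZ} for a randomized observability criterion. The paper \cite{cheung}, which motivated this one, seeks uniqueness by a contraction argument that needs a large penalty or a rapidly decaying semigroup. The trade-off between the number and the quality of devices is explored in \cite{ZM} and, for finite-dimensional Gramians, in \cite{TZ}. We know of no published result that identifies the sharp cost or the distribution of Riccati-optimal placements of many point devices.

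The design itself cannot be unique in general: on a disc with rotation-invariant data, every rotation of an optimal design is optimal. We show that uniqueness holds for the \emph{distribution} of many devices, with no penalty and no stability assumption. Assume the regularity hypotheses of \S\ref{sec:systems} and let $N,\gamma\to\infty$. Let $\bW\ge\mathbf 0$ be a nonzero trace-class weight with diagonal $w(x)$; for $\bW=z_0\otimes z_0$ this is $w=|z_0|^2$. There are three regimes.
\begin{enumerate}[i)]
\item If $\gamma N^{-4/d}\to\infty$, then
$$
\inf\trace{\bX\bW}\sim c_d\Big(\int_\Omega\varrho\Big)^{1+2/d}N^{-2/d},\qquad
\varrho=\Big(\frac{(wq)^d}{\det\kappa}\Big)^{1/(d+2)},
$$
where $c_d>0$ depends only on $d$. The devices of every asymptotically optimal design are distributed in proportion to $\varrho$. For the operator norm, and for every Schatten norm with $p\ge1$ and $p>d/2$, the optimal density is instead proportional to $q^{d/2}/\sqrt{\det\kappa}$, whatever the value of $p$.
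\item If $\gamma N^{-4/d}\to0$, then
$$
\inf\trace{\bX\bW}\sim\Big(\int_\Omega w^{2/3}q^{1/3}\Big)^{3/2}\gamma^{-1/2},
$$
and the gain is distributed in proportion to $w^{2/3}q^{1/3}$. There are equally explicit laws for the norms.
\item If $\gamma N^{-4/d}\to\tau\in(0,\infty)$, the problem converges to an integral or supremal problem for two densities. For the weighted trace its minimizer is unique whenever $w^{4-d}q^{2-2d}(\det\kappa)^3$ has null level sets in $\{w>0\}$. There is a similar condition for finite $p$.
\end{enumerate}
The drift, the reaction term and the boundary conditions affect none of these laws. It also follows that $N$ devices asymptotically match an unlimited number with the same total gain if and only if $N/\gamma^{d/4}\to\infty$.

The closest earlier results concern static problems. These are optimal quantization and location \cite{GL,BJR}, sampling design \cite{SY}, and the placement of small Dirichlet regions for an elliptic compliance \cite{BSV} or eigenvalue \cite{TiZ}. From them we take the general scheme of a cell problem followed by matching lower and upper bounds. The difficulty here is that $\bX$ is a nonlinear and nonlocal function of the design, for which we have no maximum principle. We avoid the Riccati equation by using the dual of the control problem, a space-time least squares principle related to minimum-energy estimation \cite{mortensen}. A sparse grid of extra devices makes this principle coercive, much as nodal feedback stabilizes in \cite{AT}. The IMS localization method for Schr\"odinger operators \cite{CFKS} then gives two-sided \emph{operator} inequalities for $\bX$, uniformly in the locations and gains. This is why all the criteria can be treated together.

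The paper is arranged as follows. We fix notation in \S\ref{sec:notation}, localize the Riccati operator in \S\ref{sec:riccati}, and study the cell problem in \S\ref{sec:cell}. The limit of \eqref{eq:design} is derived in \S\ref{sec:limit} and its uniqueness is treated in \S\ref{sec:unique}. We close with a discussion in \S\ref{sec:discussion}.

\section{Notation}\label{sec:notation}
\subsection{Parabolic Systems}\label{sec:systems}
Throughout, $d\in\{1,2,3\}$, $\Omega\subset\R^d$ is a bounded Lipschitz domain, and $H=L^2(\Omega)$ is complex. We make the following standing assumptions.
\begin{enumerate}[(H1)]
\item $\bA$ generates an analytic semigroup on $H$, and $C_c^\infty(\Omega)\subset\mathcal D(\bA^*)\subset H^2(\Omega)$.
\item $\bA^*\phi=\kappa:\nabla^2\phi+b\cdot\nabla\phi+c\phi$ on $\mathcal D(\bA^*)$. Here $\kappa$ is real symmetric, continuous and positive definite on $\overline\Omega$, and $b,c$ are bounded.
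\item $q$ is continuous and positive on $\overline\Omega$.
\end{enumerate}
Convection-reaction-diffusion operators with $C^1$ coefficients on $C^2$ domains satisfy (H1) and (H2) under Dirichlet, Neumann or Robin conditions. By the closed graph theorem, the graph norm of $\bA^*$ is equivalent to the $H^2$ norm. Since $d\le3$, we have $H^2(\Omega)\subset C(\overline\Omega)$. We set $D:=\sqrt{\det\kappa}$ and
$$
\cV:=H^1(\R_+;H)\cap L^2(\R_+;\mathcal D(\bA^*)),\qquad
\cV_K:=H^1(\R_+;L^2(K))\cap L^2(\R_+;H_0^2(K)).
$$
For open $K\subset\Omega$, extension by zero gives $\cV_K\subset\cV$. For functions of $(t,x)$, $\norm{\cdot}$ is the norm of $L^2(\R_+;L^2)$ and $\norm{\cdot}_k$ is that of $L^2(\R_+;H^k)$. Unless stated otherwise, constants $C$ depend only on the data above and on the criterion.

\subsection{Designs and Cost Functionals}
A \emph{design} is a finite sum $\mu=\sum_i g_i\delta_{x_i}$ with distinct $x_i\in\overline\Omega$ and $g_i>0$. We write $|\mu|=\sum_i g_i$ and $\nu_\mu=\sum_i\delta_{x_i}$. A square-integrable pair $(z,u)$ solves \eqref{eq:state} if
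\begin{equation}\label{eq:weak}
\int_0^{+\infty}\Big[(z,\phi_t+\bA^*\phi)+\sum_i u_i\overline{\phi(t,x_i)}\Big]dt=-(z_0,\phi(0))\qquad\text{for all }\phi\in\cV.
\end{equation}
This is the usual weak solution. Let $V_\mu(z_0)\in[0,\infty]$ be the infimum of \eqref{eq:cost} over such pairs.

Let $\bW\ne\mathbf 0$ be positive semi-definite and trace class, with spectral decomposition $\bW=\sum_k z_k\otimes z_k$. Then $\mathbf z:=(z_k)_k\in L^2(\Omega;\ell^2)$, and $w:=|\mathbf z|^2\in L^1(\Omega)$. We attach an exponent $s$ and a weight $m$ to each criterion:
$$
\begin{array}{lll}
\cJ_\bW(\mu)=\sum_kV_\mu(z_k)=\trace{\bX(\mu)\bW},\quad&s=2,&m=wq,\\[2pt]
\cJ_p(\mu)=\trace{\bX(\mu)^p},&s=2p-d,\quad&m=q^p/D,\\[2pt]
\cJ_\infty(\mu)=\norm{\bX(\mu)},&s=2,&m=q.
\end{array}
$$
The symbol $\cJ_p$ always refers to a finite $p\ge1$ with $p>d/2$, and $\cJ$ denotes any of the three criteria. If $V_\mu$ is not finite on all of $H$, we set $\cJ_p=\cJ_\infty=+\infty$.

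\subsection{Trace Inequalities}
We use two known inequalities, both for $p\ge1$. For a measurable set $S\subset\R^d$ and a bounded function $y\ge0$, the Kato--Seiler--Simon inequality \cite[Theorem 4.1]{simon} gives
\begin{equation}\label{eq:KSS}
\trace{[1_S\,y(-i\nabla)\,1_S]^p}\le(2\pi)^{-d}|S|\int_{\R^d}y(\xi)^pd\xi .
\end{equation}
For positive semi-definite compact operators, McCarthy's inequality \cite{mccarthy} states that
\begin{equation}\label{eq:McC}
\trace{[\bB_1+\bB_2]^p}\ge\trace{\bB_1^p}+\trace{\bB_2^p}.
\end{equation}

\section{The Riccati Operator and Its Dual Problem}\label{sec:riccati}
This section reduces $\bX(\mu)$ to a direct sum of constant-coefficient operators, up to controlled errors.

\subsection{Dual Problem}
For $\phi\in\cV$, define
$$
\bT\phi:=\Big(q^{-1/2}(\phi_t+\bA^*\phi),\ \big(\sqrt{g_i}\,\phi(\cdot,x_i)\big)_i\Big),\qquad
E(\phi):=\norm{\bT\phi}^2=\norm{q^{-1/2}(\phi_t+\bA^*\phi)}^2+\iint|\phi|^2d\mu\,dt .
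$$

\begin{lemma}\label{lem:dual}
For every design $\mu$ and every $z_0\in H$,
$$
V_\mu(z_0)=\sup_{\phi\in\cV}\big\{2\operatorname{Re}(z_0,\phi(0))-E(\phi)\big\}.
$$
Thus $V_\mu(z_0)$ is the least constant $V$ such that $|(z_0,\phi(0))|^2\le VE(\phi)$ on $\cV$.
\end{lemma}
\begin{proof}
Put $y=(q^{1/2}z,(u_i/\sqrt{g_i})_i)$. The cost is $\norm y^2$, and \eqref{eq:weak} reads $(y,\bT\phi)=-(z_0,\phi(0))$. By the Riesz theorem, such a $y$ exists exactly when the right side defines a bounded functional on the range of $\bT$. The least value of $\norm y$ is then the norm of that functional. Optimizing over scalar multiples of $\phi$ gives the displayed formula.
\end{proof}

In particular, $V_\mu$ is a lower semicontinuous quadratic form. If it is finite on $H$, it is represented by a bounded operator $\bX(\mu)$. We use only this description of the Riccati operator. Every criterion is nonincreasing in the measure $\mu$.

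\subsection{A Priori Bounds}
For $\ell>0$ and $S\subset\Omega$, define the \emph{grid designs}
$$
\sigma_\ell[S]:=\ell^{d-4}\sum\big\{\delta_x:x\in\ell\mathbb Z^d\cap\Omega,\ \operatorname{dist}(x,S)\le C_0\ell\big\},\qquad
\sigma_\ell:=\sigma_\ell[\Omega].
$$
They have $\ell^{-d}$ devices and gain $\ell^{-4}$ per unit volume. The constant $C_0$ is fixed by the next lemma, a standard sampling inequality (compare \cite{NWW}).

\begin{lemma}\label{lem:sampling}
There is a $C_0$ such that, for all small $\ell$, all measurable $S\subset\Omega$ and all $v\in H^2(\Omega)$,
$$
\ell^{-4}\norm v^2_{L^2(S)}\le C\Big(\norm v^2_{H^2(\Omega)}+\int|v|^2d\sigma_\ell[S]\Big).
$$
\end{lemma}
\begin{proof}
Extend $v$ to $\R^d$ by Stein's operator, which is bounded on $L^2$, $H^1$ and $H^2$ \cite[Chapter VI]{stein}. By the uniform cone condition, every grid cube $Z$ meeting $\Omega$ is within distance $C\ell$ of a closed grid cube $Z'\subset\Omega$. Let $Z''$ be a fixed dilate of $Z$ containing $Z'$. An affine function that vanishes at the vertices of $Z'$ is zero, and there are finitely many relative positions of $Z$ and $Z'$. Compactness and scaling therefore give
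$$
\norm v^2_{L^2(Z'')}\le C\Big(\ell^4\norm{\nabla^2v}^2_{L^2(Z'')}+\ell^d\sum_{x\text{ vertex of }Z'}|v(x)|^2\Big).
$$
Sum over the cubes $Z$ meeting $S$, using the bounded overlap of the $Z''$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $\ell$ be small and $\mu\ge\sigma_\ell$. Then
\begin{equation}\label{eq:coercive}
\norm{\phi_t}^2+\norm\phi_2^2+\ell^{-2}\norm\phi_1^2+\ell^{-4}\norm\phi^2\le CE(\phi)\qquad(\phi\in\cV).
\end{equation}
Moreover, $\bX=\bX(\mu)$ is defined and, for measurable $S\subset\Omega$,
\begin{equation}\label{eq:Xbounds}
\norm\bX\le C\ell^2,\qquad\trace{[1_S\bX1_S]^p}\le C\ell^{2p-d}|S|.
\end{equation}
If also $\mu\ge\sigma_{\ell'}[S]$ for some $\ell'\le\ell$, then $\norm{1_S\bX1_S}\le C\ell'^2$.
\end{lemma}
\begin{proof}
Choose $\lambda$ so that $\bA^*-\lambda$ generates an exponentially stable analytic semigroup. If $v=\phi_t+(\bA^*-\lambda)\phi$, then $\phi(t)=-\int_t^\infty e^{(r-t)(\bA^*-\lambda)}v(r)\,dr$. Plancherel's theorem and the resolvent bound on the imaginary axis give the maximal regularity estimate \cite{desimon}
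$$
\norm{\phi_t}^2+\norm\phi_2^2\le C\norm v^2\le C\big(E(\phi)+\norm\phi^2\big).
$$
Lemma \ref{lem:sampling} with $S=\Omega$ now yields $\ell^{-4}\norm\phi^2\le C(E(\phi)+\norm\phi^2)$. For small $\ell$ the last term is absorbed. Interpolation gives the remaining term of \eqref{eq:coercive}.

Let $\Phi$ be the Stein extension of $\phi$. Integration in time gives
$$
\norm{(\ell^{-2}-\Delta)^{1/2}\Phi(0)}^2_{L^2(\R^d)}\le2\norm{\Phi_t}\norm{(\ell^{-2}-\Delta)\Phi}\le CE(\phi).
$$
By Lemma \ref{lem:dual}, $\bX\le C\,1_\Omega(\ell^{-2}-\Delta)^{-1}1_\Omega$. Together with \eqref{eq:KSS}, this proves \eqref{eq:Xbounds}.

Under the last hypothesis, Lemma \ref{lem:sampling} and \eqref{eq:coercive} give $\norm{1_S\phi}^2\le C\ell'^4E(\phi)$. Hence $\norm{1_S\phi(0)}_H^2\le2\norm{1_S\phi}\norm{\phi_t}\le C\ell'^2E(\phi)$, and Lemma \ref{lem:dual} applies again.
\end{proof}

\subsection{Localization}
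A \emph{cell based at} $a\in\Omega$ is a set $K=y+r\kappa(a)^{1/2}(0,1)^d\subset\Omega$. Its \emph{oscillation} is $\sup_K(|\kappa-\kappa(a)|+|q-q(a)|)$. We define the frozen energy and the cell operator $\bX_K=\bX_K(\mu)$ on $L^2(K)$ by
\begin{equation}\label{eq:XK}
\begin{aligned}
E_K(\phi)&:=q(a)^{-1}\norm{\phi_t+\kappa(a):\nabla^2\phi}^2+\iint|\phi|^2d\mu\,dt,\\
(z,\bX_Kz)&:=\sup_{\phi\in\cV_K}\big\{2\operatorname{Re}(z,\phi(0))-E_K(\phi)\big\}.
\end{aligned}
\end{equation}
The operator $\bX_K$ depends only on $\mu|_K$, is nonincreasing in $\mu$, and is extended by zero to $H$.

\begin{lemma}\label{lem:local}
Let $\mu\ge\sigma_\ell$, and let $K_1,\dots,K_M$ be disjoint cells of oscillation at most $\theta$, with $\theta+\ell$ small. Write $\bX_j=\bX_{K_j}$. Then
\begin{equation}\label{eq:below}
\bX\ge(1-C(\theta+\ell))\bigoplus_{j=1}^M\bX_j .
\end{equation}
Let $h\ge\ell$, and let $\zeta_j\in C_c^\infty(K_j)$ satisfy $0\le\zeta_j\le1$ and $h|\nabla\zeta_j|+h^2|\nabla^2\zeta_j|\le1$. Set $\chi_j=\sin(\frac\pi2\zeta_j)$ and $\chi_0=\cos(\frac\pi2\sum_j\zeta_j)$. Then
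\begin{equation}\label{eq:above}
\bX\le(1+C(\theta+\ell+\ell/h))\Big(\chi_0\bX\chi_0+\sum_{j=1}^M\chi_j\bX_j\chi_j\Big).
\end{equation}
The constants do not depend on $M$ or $\mu$.
\end{lemma}
\begin{proof}
For $\phi\in\cV_{K_j}$, the triangle inequality and \eqref{eq:coercive} give
\begin{equation}\label{eq:freeze}
\big|E_{K_j}(\phi)^{1/2}-E(\phi)^{1/2}\big|\le C\theta(\norm{\phi_t}+\norm\phi_2)+C\norm\phi_1\le C(\theta+\ell)E(\phi)^{1/2}.
\end{equation}
If $\phi_j\in\cV_{K_j}$, then $E(\sum_j\phi_j)=\sum_jE(\phi_j)$. Using such sums in Lemma \ref{lem:dual} proves \eqref{eq:below}.

Next, $\sum_{j\ge0}\chi_j^2=1$ and $\chi_0-1\in C_c^\infty(\Omega)$. For $\phi\in\cV$, we therefore have $\chi_0\phi\in\cV$, and $\chi_j\phi\in\cV_{K_j}$ for $j\ge1$. The commutator is
$$
[\bA^*,\chi_j]\phi=2\nabla\chi_j\cdot\kappa\nabla\phi+(\kappa:\nabla^2\chi_j+b\cdot\nabla\chi_j)\phi ,
$$
and at each point at most two of these functions are nonzero. By \eqref{eq:coercive}, the vector $(\bT(\chi_j\phi))_{j\ge0}$ differs from $(\chi_j\bT\phi)_{j\ge0}$ by at most $C(\ell/h)E(\phi)^{1/2}$. The latter vector has norm $E(\phi)^{1/2}$. With \eqref{eq:freeze}, this gives
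$$
E(\chi_0\phi)+\sum_{j\ge1}E_{K_j}(\chi_j\phi)\le(1+C(\theta+\ell+\ell/h))E(\phi).
$$
Since $(z,\phi(0))=\sum_{j\ge0}(\chi_jz,\chi_j\phi(0))$, the Cauchy--Schwarz inequality gives
$$
|(z,\phi(0))|^2\le\Big[(\chi_0z,\bX\chi_0z)+\sum_{j\ge1}(\chi_jz,\bX_j\chi_jz)\Big]\Big[E(\chi_0\phi)+\sum_{j\ge1}E_{K_j}(\chi_j\phi)\Big].
$$
Lemma \ref{lem:dual} now yields \eqref{eq:above}.
\end{proof}

\section{The Cell Problem}\label{sec:cell}
\subsection{Problem Statement}
For a design $\mu$ in the cube $(0,R)^d$, let $\bY_R(\mu)$ be the operator \eqref{eq:XK} on that cube with $\kappa=\mathbf I$ and $q=1$. For the three criteria respectively, put
$$
j_R(\mu):=R^{-d}(1,\bY_R(\mu)1),\qquad j_R(\mu):=R^{-d}\trace{\bY_R(\mu)^p},\qquad j_R(\mu):=\norm{\bY_R(\mu)}.
$$
These quantities are finite. Indeed, integration by parts gives
\begin{equation}\label{eq:parts}
\norm{\phi_t+\Delta\phi}^2=\norm{\phi_t}^2+\norm{\Delta\phi}^2+\norm{\nabla\phi(0)}_{L^2}^2,
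\end{equation}
so $\bY_R$ is bounded above by the inverse Dirichlet Laplacian. For $n,g\in(0,\infty]$, we define the \emph{cell function}
$$
F(n,g):=\liminf_{R\to\infty}\ \inf\big\{j_R(\mu):\#\mu\le nR^d,\ |\mu|\le gR^d\big\}.
$$
It depends only on $d$ and on the type of criterion, including the value of $p$. We set $F=+\infty$ if $n=0$ or $g=0$.

Every cell reduces to a cube. Let $K=y+\eps R\kappa(a)^{1/2}(0,1)^d$, and substitute
$$
x=y+\eps\kappa(a)^{1/2}\tilde x,\qquad t=\eps^2\tilde t,\qquad\phi=\eps^2q(a)\tilde\phi
$$
in \eqref{eq:XK}. This shows that $\bX_K(\mu)$ is unitarily equivalent to $\eps^2q(a)\bY_R(\tilde\mu)$, where $\tilde\mu$ is the image of $\mu|_K$ with its gains multiplied by $\eps^{4-d}q(a)/D(a)$. Let $\cJ_K(\mu)$ denote $w(a)(1_K,\bX_K1_K)$, $\trace{\bX_K^p}$ or $\norm{\bX_K}$, according to the criterion. Since $|K|=\eps^dR^dD(a)$, we obtain
\begin{equation}\label{eq:rescale}
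\cJ_K(\mu)=\eps^s|K|\,m(a)\,j_R(\tilde\mu),\qquad
\frac{\#\tilde\mu}{R^d}=D(a)\frac{\eps^d\nu_\mu(K)}{|K|},\qquad
\frac{|\tilde\mu|}{R^d}=q(a)\frac{\eps^4\mu(K)}{|K|}.
\end{equation}
For the operator norm, the factor $|K|$ is omitted from the first formula.

\subsection{Properties of the Cell Function}
Let $y_g(\xi):=\big(|\xi|^2+\sqrt{|\xi|^4+g}\big)^{-1}$.

\begin{lemma}\label{lem:cell}
The cell function has the following properties.
\begin{enumerate}[i)]
\item It is nonincreasing in each variable, and $F(\lambda^dn,\lambda^4g)=\lambda^{-s}F(n,g)$ for $\lambda>0$.
\item It is finite and continuous on $(0,\infty)^2$, and $0<F(1,\infty)<\infty$.
\item For $0<g<\infty$,
$$
F(\infty,g)=\inf_{n<\infty}F(n,g)=
\begin{cases}
g^{-1/2}&\text{for }\cJ_\bW\text{ and }\cJ_\infty,\\
(2\pi)^{-d}\int_{\R^d}y_g(\xi)^p\,d\xi&\text{for }\cJ_p.
\end{cases}
$$
\item For $n,g\in(0,\infty)$, we have $F(n,g)>F(\infty,g)$. For $\cJ_\bW$ and $\cJ_p$, we also have $F(n,g)>F(n,2g)$.
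\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity is immediate, and the substitution above gives the scaling. Let $F_0(g)$ denote the explicit expression in (iii).

\emph{Upper bound.} Place a device of gain $g\ell^d$ at every point of $\ell\mathbb Z^d\cap(0,R)^d$. This design has $\#\mu\le\ell^{-d}R^d$ and $|\mu|\le gR^d$. For $v\in H^2(\R^d)$, comparison with the piecewise constant interpolant gives
$$
\norm v_{L^2}\le\Big(\ell^d\sum_{x\in\ell\mathbb Z^d}|v(x)|^2\Big)^{1/2}+C\ell\big(\norm v_{L^2}+\norm{\Delta v}_{L^2}\big).
$$
By \eqref{eq:parts}, for small $\ell$ the energy of $\phi$ is therefore at least $1-C_g\ell$ times
$$
\norm{\phi_t}^2+\norm{\Delta\phi}^2+g\norm\phi^2+\norm{\nabla\phi(0)}^2_{L^2}\ \ge\ \int_{\R^d}y_g(\xi)^{-1}|\hat\phi(0,\xi)|^2d\xi .
$$
Here $\hat\phi$ is the unitary Fourier transform in $x$, and we used $\int_0^\infty(|v'|^2+\omega^2|v|^2)\,dt\ge\omega|v(0)|^2$. Hence $(1-C_g\ell)\bY_R$ is bounded above by the compression of $y_g(-i\nabla)$ to the cube. The bound $y_g\le g^{-1/2}$ and \eqref{eq:KSS} give $\inf_{n<\infty}F(n,g)\le F_0(g)$. By (i), $F$ is then finite on $(0,\infty)^2$. It is continuous there because $F(n',g')/F(n,g)\in[\lambda^{-s},\lambda^s]$ whenever $n'/n\in[\lambda^{-d},\lambda^d]$ and $g'/g\in[\lambda^{-4},\lambda^4]$.

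\emph{Positivity.} Suppose that $\#\mu\le nR^d$ with $n<\infty$. Fill $(0,R)^d$, up to a boundary layer, with disjoint open cubes of volume $1/(2n)$. A fraction $\frac12-O(1/R)$ of them contain no device. The operator $\bY_R$ dominates the direct sum of the operators of these empty cubes, and each of them contributes the same positive amount to the criterion. Thus $F(n,\infty)>0$.

\emph{Lower bound.} Let $|\mu|\le gR^d$. Choose a cutoff $\zeta$, compactly supported in the cube, with $0\le\zeta\le1$ and uniformly bounded first and second derivatives, that equals one at distance more than one from the boundary. If $n<\infty$, let $\chi$ be a sum of translates of a fixed nonnegative bump, one in each empty cube on which $\zeta=1$. Then $\chi$ vanishes at the devices, and its mean $\bar\chi$ is bounded below by a positive constant for large $R$. If $n=\infty$, let $\chi=0$.

The functions $e_\xi=R^{-d/2}e^{i\xi\cdot x}$, $\xi\in(2\pi/R)\mathbb Z^d$, form an orthonormal basis. Put $\omega=\sqrt{|\xi|^4+g}$ and $y=y_g(\xi)$, and for $0\le\theta\le1$ test with
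$$
\phi=e^{-\omega t}(\zeta+\theta\chi)e_\xi .
$$
Then $(e_\xi,\phi(0))=1+\theta\bar\chi+O(1/R)$, and the device term of the energy is at most $g/(2\omega)$. Since $\int\Delta\chi=0$,
$$
\norm{\phi_t+\Delta\phi}^2=\frac{(\omega+|\xi|^2)^2}{2\omega}(1+2\theta\bar\chi)+O(\theta^2+1/R).
$$
We also have $(\omega+|\xi|^2)^2+g=2\omega/y$. Optimizing the amplitude of $\phi$ gives
$$
(e_\xi,\bY_Re_\xi)\ge y\Big(1+\theta\bar\chi\,\frac{gy}{\omega}+O(\theta^2+1/R)\Big),
$$
uniformly in $\mu$ and locally uniformly in $\xi$. For $\cJ_\bW$ and $\cJ_\infty$ we use $\xi=0$. For $\cJ_p$ we use $\trace{\bY_R^p}\ge\sum_\xi(e_\xi,\bY_Re_\xi)^p$ and pass to the limit in the Riemann sum over a large ball. The choice $\theta=0$ gives $F(\infty,g)\ge F_0(g)$, which completes (iii). If $n<\infty$, a small fixed $\theta>0$ on $|\xi|\le1$ gives $F(n,g)>F_0(g)$.

\emph{Strict dependence on the gain.} Write $p=1$ in the case of $\cJ_\bW$. The map $r\mapsto\bY_R(\mu/r)$ is concave, since $|\phi|^2/r$ is jointly convex in $(\phi,r)$. Choose $t\in(0,1)$ with $F(\infty,tg)>F(n,g)$, and define $\vartheta\in(0,1)$ by $1=\vartheta/t+(1-\vartheta)/2$. Then
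$$
\bY_R(\mu)\ge\bY_R(2\mu)+\vartheta\,[\bY_R(t\mu)-\bY_R(2\mu)],
$$
and the bracket is positive semi-definite. By linearity for $\cJ_\bW$, and by \eqref{eq:McC} and the triangle inequality for $\cJ_p$,
$$
j_R(\mu)\ge j_R(2\mu)+\vartheta^p\big(j_R(t\mu)^{1/p}-j_R(\mu)^{1/p}\big)^p .
$$
Along a sequence realizing $F(n,g)$, this gives
$$
F(n,g)\ge F(n,2g)+\vartheta^p\big(F(\infty,tg)^{1/p}-F(n,g)^{1/p}\big)^p>F(n,2g).\qedhere
$$
\end{proof}

In particular, $F(n,\infty)=F(1,\infty)n^{-s/d}$ and $F(\infty,g)=F(\infty,1)g^{-s/4}$. Both are lower bounds for $F(n,g)$, so $F(n,g)\to+\infty$ as either argument tends to zero.

\section{Constrained Minimization with Many Devices}\label{sec:limit}
\subsection{Problem Statement}
Let $\cJ^*(N,\gamma)$ be the infimum in \eqref{eq:design}. We consider a sequence along which
\begin{equation}\label{eq:regime}
N\to\infty,\qquad\gamma\to\infty,\qquad\gamma N^{-4/d}\to\tau\in[0,\infty].
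\end{equation}
One of $N,\gamma$ may be infinite, meaning that the corresponding constraint is absent. Define a length scale and two rescaled budgets by
$$
\eps=N^{-1/d},\quad(\bar n,\bar g)=(1,\tau)\quad\text{if }\tau>0;\qquad\qquad
\eps=\gamma^{-1/4},\quad(\bar n,\bar g)=(\infty,1)\quad\text{if }\tau=0.
$$
Then $\eps^dN\to\bar n$ and $\eps^4\gamma\to\bar g$.

A pair of measurable functions $n,g\ge0$ on $\Omega$ is \emph{admissible} if $\int n\le\bar n$ and $\int g\le\bar g$. A density whose budget is infinite is taken to be identically $+\infty$. With the convention $0\cdot\infty=0$, set
$$
f(x,n,g):=m(x)F\big(D(x)n,\,q(x)g\big),\qquad
\cI(n,g):=\begin{cases}\int_\Omega f(x,n(x),g(x))\,dx&\text{for }\cJ_\bW\text{ and }\cJ_p,\\
\operatorname{ess\,sup}_{x\in\Omega} f(x,n(x),g(x))&\text{for }\cJ_\infty.\end{cases}
$$

Let $\mu_\eps$ be feasible designs for \eqref{eq:design}. Along a subsequence, those of the measures $\eps^d\nu_{\mu_\eps}$ and $\eps^4\mu_\eps$ whose budgets are finite converge weakly on $\overline\Omega$. We call the densities of the absolutely continuous parts of the limits the \emph{limit densities}. They form an admissible pair. The designs are \emph{asymptotically optimal} if $\cJ(\mu_\eps)/\cJ^*(N,\gamma)\to1$.

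\subsection{Choice of Cells}\label{sec:vitali}
Let $K(a,r)$ be the cell of side parameter $r$ that is centered and based at $a$. These cells have bounded eccentricity, so the Lebesgue differentiation and Vitali covering theorems apply to them. Given $\theta>0$ and finitely many functions $v\in L^1(\Omega)$, we can thus choose finitely many cells $K_j=K(a_j,r_j)$, with disjoint closures in $\Omega$ and oscillation at most $\theta$, such that
\begin{equation}\label{eq:vitali}
\Big|\Omega\setminus\bigcup_jK_j\Big|\le\theta,\qquad
\Big\|v-\sum_jv(a_j)1_{K_j}\Big\|_{L^1}\le\theta,\qquad
\norm{\mathbf z-\mathbf z^\theta}_{L^2(\Omega;\ell^2)}\le\theta,
\end{equation}
where $\mathbf z^\theta:=\sum_j\mathbf z(a_j)1_{K_j}$. We may also require any property of $K(a,r)$ that holds, for almost every $a$, for all sufficiently small $r$.

Let $\cJ^\theta_\bW$ be the weighted trace formed with $\mathbf z^\theta$ in place of $\mathbf z$. If $\mu\ge\sigma_\ell$, then \eqref{eq:Xbounds} and the triangle inequality give
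\begin{equation}\label{eq:step}
\big|\cJ_\bW(\mu)^{1/2}-\cJ^\theta_\bW(\mu)^{1/2}\big|\le C\ell\theta .
\end{equation}

\subsection{The Lower Bound}\label{sec:lower}
Suppose that $\mu_\eps$ has limit densities $(n,g)$. We show that
\begin{equation}\label{eq:liminf}
\liminf\eps^{-s}\cJ(\mu_\eps)\ge\cI(n,g).
\end{equation}
Fix $\eta\in(0,1)$, and put $\ell=\eps/\eta$ and $\mu'_\eps=\mu_\eps+\sigma_\ell$. Then $\cJ(\mu_\eps)\ge\cJ(\mu'_\eps)$. The function
$$
f_\eta(x):=f(x,n(x)+3\eta,g(x)+3\eta)
$$
is bounded by $C_\eta m(x)$, so it is integrable.

Choose cells as in \S\ref{sec:vitali} with $v=f_\eta$. We require in addition that the limit measures give $\overline{K_j}$ masses at most $(n(a_j)+\eta)|K_j|$ and $(g(a_j)+\eta)|K_j|$. The grid contributes the rescaled densities $\eta^d$ and $\eta^4$. By weak convergence, for small $\eps$,
$$
\eps^d\nu_{\mu'_\eps}(K_j)\le(n(a_j)+3\eta)|K_j|,\qquad\eps^4\mu'_\eps(K_j)\le(g(a_j)+3\eta)|K_j| .
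$$
Apply \eqref{eq:rescale} with $R=r_j/\eps\to\infty$. The definition of $F$ gives
$$
\liminf\eps^{-s}\cJ_{K_j}(\mu'_\eps)\ge|K_j|f_\eta(a_j),
$$
with $|K_j|$ omitted for the operator norm.

We now sum over the cells using \eqref{eq:below}. For $\cJ_p$ we use the min-max principle, and for $\cJ_\bW$ we use \eqref{eq:step}. Letting $\eps\to0$ and then $\theta\to0$ gives $\liminf\eps^{-s}\cJ(\mu_\eps)\ge\int f_\eta$. For $\cJ_\infty$, a single cell shrinking to $a$ gives the lower bound $f_\eta(a)$ for almost every $a$. Finally, $f_\eta$ increases to $f(\cdot,n,g)$ as $\eta\downarrow0$, by Lemma \ref{lem:cell}. This proves \eqref{eq:liminf}.

\subsection{The Upper Bound}\label{sec:upper}
Let $(n,g)$ be admissible with $\cI(n,g)<\infty$. We show that
\begin{equation}\label{eq:limsup}
\limsup\eps^{-s}\cJ^*(N,\gamma)\le\cI(n,g).
\end{equation}

We first reserve part of each finite budget. Fix $\eta\in(0,1)$. If $\bar n<\infty$, replace $n$ by $(1-\eta)n+\eta\bar n/(2|\Omega|)$, and treat $g$ in the same way. By Lemma \ref{lem:cell}(i), this multiplies $\cI$ by at most $(1-\eta)^{-s}$. The new densities are bounded below and leave a fraction $\eta/2$ of each finite budget unused. Put $\ell=L\eps$, where $L=L(\eta)\ge1$ is so large that $\sigma_\ell$ uses at most a fraction $\eta/4$ of each finite budget for small $\eps$. In the rest of this subsection, constants may depend on $\eta$ but not on $\theta$ or $\eps$.

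Choose cells $K_j$ as in \S\ref{sec:vitali} for the functions $m$, $f(\cdot,n,g)$, and the densities with finite budget. Write $f_j=f(a_j,n(a_j),g(a_j))$. For $\cJ_\infty$ we also require $f_j\le\cI(n,g)$. By the definition of $F$, for each $j$ there are an $R_j\ge\theta^{-2}$ and a design $\mu_j$ in $(0,R_j)^d$ with
$$
\#\mu_j\le D(a_j)n(a_j)R_j^d,\qquad|\mu_j|\le q(a_j)g(a_j)R_j^d,\qquad m(a_j)\,j_{R_j}(\mu_j)\le f_j+\theta m(a_j).
$$
Fill $K_j$, up to a boundary strip of width $O(\eps R_j)$, with disjoint translates $T$ of $\eps R_j\kappa(a_j)^{1/2}(0,1)^d$. These \emph{tiles} are cells based at $a_j$. In each of them, place the design that corresponds to $\mu_j$ under \eqref{eq:rescale}.

On each tile, take a cutoff $\zeta_T$ equal to one outside a boundary layer of relative thickness $\theta$. Since $\theta R_j\ge1/\theta$, these cutoffs can be chosen to satisfy Lemma \ref{lem:local} with $h=\eps/(C\theta)$. Thus $\ell/h\le C\theta$. Let $S:=\Omega\setminus\bigcup_T\{\zeta_T=1\}$. For small $\eps$, we have $|S\cap K_j|\le C\theta|K_j|$, and the neighborhood of $S$ of radius $(C_0+d)\eps$ has measure at most $C\theta$. With $\ell'=\theta^{1/8}\eps$, define
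$$
\mu_\eps:=(\text{tile designs})+\sigma_\ell+\sigma_{\ell'}[S].
$$
The last grid has at most $C\theta^{1-d/8}\eps^{-d}$ devices and gain at most $C\theta^{1/2}\eps^{-4}$. By \eqref{eq:vitali}, the tiles use at most $\int n+\theta$ and $\int g+\theta$ of the rescaled budgets. For small $\theta$, the finite budgets are therefore respected with room to spare. An infinite budget is also respected for small $\eps$, because for fixed $\theta$ the design has $O(\eps^{-d})$ devices and gain $O(\eps^{-4})$.

It remains to estimate $\cJ(\mu_\eps)$. Adding the grids can only decrease $\bX_T$. Hence \eqref{eq:rescale} gives, for $T\subset K_j$,
\begin{equation}\label{eq:tile}
\cJ_T(\mu_\eps)\le\eps^s|T|\,(f_j+\theta m(a_j)),
\end{equation}
with $|T|$ omitted for the operator norm. Apply \eqref{eq:above} to the tiles. The map $z\mapsto(\chi_0z,(\chi_Tz)_T)$ is an isometry, and $\chi_0$ vanishes off $S$. For small $\eps$, the min-max principle therefore bounds the eigenvalues of $\bX$ by $1+C\theta$ times those of $1_S\bX1_S\oplus\bigoplus_T\bX_T$. By Lemma \ref{lem:apriori},
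$$
\cJ_p(\mu_\eps)\le(1+C\theta)\Big(C\theta\eps^s+\sum_T\cJ_T(\mu_\eps)\Big),\qquad
\cJ_\infty(\mu_\eps)\le(1+C\theta)\max\Big\{C\theta^{1/4}\eps^2,\ \max_T\cJ_T(\mu_\eps)\Big\}.
$$

For the weighted trace, apply \eqref{eq:above} to each component of $\mathbf z^\theta$, which is constant on every tile. We have $\norm\bX+\norm{\bX_T}\le C\eps^2$ by \eqref{eq:Xbounds} and \eqref{eq:below}. Also $\chi_T=1$ on $T\setminus S$, and $\int_S|\mathbf z^\theta|^2\le C\theta$. The triangle inequality and \eqref{eq:step} give
$$
\cJ_\bW(\mu_\eps)^{1/2}\le(1+C\theta)\Big(\sum_T\cJ_T(\mu_\eps)\Big)^{1/2}+C\theta^{1/2}\eps .
$$

In each case we insert \eqref{eq:tile} and use \eqref{eq:vitali}. Letting $\eps\to0$, then $\theta\to0$, and then $\eta\to0$ proves \eqref{eq:limsup}.

The two bounds combine into our first main result.

\begin{theorem}\label{thm:limit}
Assume (H1)--(H3), with $d\le3$. Let $\cJ$ be $\cJ_\bW$ with a nonzero positive semi-definite trace-class weight, $\cJ_p$ with $p\ge1$ and $p>d/2$, or $\cJ_\infty$. Under \eqref{eq:regime},
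$$
\lim\eps^{-s}\cJ^*(N,\gamma)=\min\{\cI(n,g):(n,g)\text{ admissible}\}\in(0,\infty).
$$
The limit densities of every asymptotically optimal sequence of designs minimize $\cI$.
\end{theorem}
\begin{proof}
Constant densities show that $\inf\cI<\infty$. Apply \eqref{eq:liminf} to convergent subsequences of nearly optimal designs, and compare with \eqref{eq:limsup}. This gives the limit and shows that the limit densities attain the infimum. The minimum is positive because $m\not\equiv0$ and $F$ is positive whenever one of its arguments is finite.
\end{proof}

\section{Uniqueness of the Limiting Design}\label{sec:unique}
\subsection{One Active Constraint}
If $\tau=\infty$ or $\tau=0$, the cell function is a power of a single density and the limit problem can be solved by hand. Define weights $\varrho_\infty$ and $\varrho_0$, and exponents $k_\infty$ and $k_0$, by the following table.
$$
\begin{array}{c|cc|cc}
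&\varrho_\infty&k_\infty&\varrho_0&k_0\\\hline
\cJ_\bW&\big((wq)^d/\det\kappa\big)^{1/(d+2)}&1+2/d&w^{2/3}q^{1/3}&3/2\\[2pt]
\cJ_p&q^{d/2}/\sqrt{\det\kappa}&2p/d&\big(q^{2p+d}/(\det\kappa)^2\big)^{1/(2p+4-d)}&(2p+4-d)/4\\[2pt]
\cJ_\infty&q^{d/2}/\sqrt{\det\kappa}&2/d&q&1/2
\end{array}
$$

Consider $\tau=\infty$. For $\cJ_\bW$ and $\cJ_p$ we have $f=F(1,\infty)\varrho_\infty^{1+s/d}n^{-s/d}$. H\"older's inequality gives
$$
\int_\Omega\varrho_\infty^{1+s/d}n^{-s/d}\ge\Big(\int_\Omega\varrho_\infty\Big)^{1+s/d}\qquad\text{whenever }\int_\Omega n\le1,
$$
with equality only for $n=\varrho_\infty/\int\varrho_\infty$. For $\cJ_\infty$ we have $f=F(1,\infty)(\varrho_\infty/n)^{2/d}$. Here $\operatorname{ess\,sup}(\varrho_\infty/n)\ge\int\varrho_\infty$, with the same equality case. The case $\tau=0$ is identical, with $g$, $\varrho_0$, $F(\infty,1)$ and $s/4$ in place of $n$, $\varrho_\infty$, $F(1,\infty)$ and $s/d$.

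In each case the unique minimizing density exhausts its budget. The limit measure thus has no singular part, and all subsequences have the same limit. We have proved the following.

\begin{theorem}\label{thm:explicit}
Under the hypotheses of Theorem \ref{thm:limit}, let $\mu_\eps$ be asymptotically optimal.
\begin{enumerate}[i)]
\item If $\gamma N^{-4/d}\to\infty$, then
$$
\cJ^*(N,\gamma)\sim F(1,\infty)\Big(\int_\Omega\varrho_\infty\Big)^{k_\infty}N^{-s/d},\qquad
\frac{\nu_{\mu_\eps}}N\rightharpoonup\frac{\varrho_\infty\,dx}{\int_\Omega\varrho_\infty}.
$$
\item If $\gamma N^{-4/d}\to0$, then
$$
\cJ^*(N,\gamma)\sim F(\infty,1)\Big(\int_\Omega\varrho_0\Big)^{k_0}\gamma^{-s/4},\qquad
\frac{\mu_\eps}\gamma\rightharpoonup\frac{\varrho_0\,dx}{\int_\Omega\varrho_0},
$$
where $F(\infty,1)$ is given explicitly by Lemma \ref{lem:cell}(iii).
\end{enumerate}
\end{theorem}

\subsection{Two Active Constraints}
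Let $0<\tau<\infty$, and let the criterion be $\cJ_\bW$ or $\cJ_p$. We use Lagrange multipliers to reduce the limit problem to a pointwise one. For $\bar n,\bar g\in(0,\infty)$, let $I(\bar n,\bar g)$ be the infimum of $\cI$ under those budgets. This function is finite and nonincreasing.

It is also convex. Take two integrable pairs with finite cost, and $t\in(0,1)$. Lyapunov's convexity theorem gives a measurable set carrying exactly the fraction $t$ of the integrals of the four densities and of the two cost integrands. Use the first pair on this set and the second pair on its complement. The resulting budgets and cost are the corresponding convex combinations.

Let $(-\alpha,-\beta)$ be a subgradient of $I$ at $(1,\tau)$, so that $\alpha,\beta\ge0$. Every integrable pair satisfies
$$
\cI(n,g)+\alpha\int n+\beta\int g\ge I(1,\tau)+\alpha+\beta\tau .
$$
Any minimizer $(n,g)$ of the limit problem must give equality here, and
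\begin{equation}\label{eq:slack}
\alpha\Big(1-\int n\Big)=\beta\Big(\tau-\int g\Big)=0 .
\end{equation}
Compare with the pairs obtained by replacing $(n,g)$ by positive rational constants on a measurable set. By continuity of $F$, for almost every $x$ with $m(x)>0$, the point $(n(x),g(x))\in(0,\infty)^2$ minimizes
\begin{equation}\label{eq:pointwise}
(n',g')\longmapsto m(x)F(D(x)n',q(x)g')+\alpha n'+\beta g' .
\end{equation}
By Lemma \ref{lem:cell}(iii) and (iv), this is possible only if $\alpha>0$ and $\beta>0$. Hence both budgets are exhausted, by \eqref{eq:slack}. The same comparison shows that $n=g=0$ almost everywhere on $\{m=0\}$. The multipliers are the same for all minimizers.

It remains to decide when \eqref{eq:pointwise} has only one minimizer. For $\alpha',\beta'>0$, consider the concave function
$$
\Pi(\alpha',\beta'):=\inf_{n',g'\in(0,\infty)}\{F(n',g')+\alpha'n'+\beta'g'\}.
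$$
Every minimizer in this formula is a supergradient of $\Pi$. There is thus at most one minimizer at any point where both partial derivatives exist. Lemma \ref{lem:cell}(i) gives
$$
\Pi(\lambda^{s+d}\alpha',\lambda^{s+4}\beta')=\lambda^s\Pi(\alpha',\beta'),
$$
so the existence of these derivatives depends only on the ratio $(\beta')^{s+d}/(\alpha')^{s+4}$. The concave functions $\Pi(\cdot,1)$ and $\Pi(1,\cdot)$ are differentiable outside countable sets. Hence only countably many values of the ratio are exceptional.

Problem \eqref{eq:pointwise} corresponds to $\alpha'=\alpha/(mD)$ and $\beta'=\beta/(mq)$. Its ratio is a fixed positive multiple of
$$
\Theta(x):=m(x)^{4-d}D(x)^{s+4}q(x)^{-s-d}.
$$
If $\Theta$ has null level sets in $\{m>0\}$, then almost no $x$ in that set is exceptional. We record the conclusion.

\begin{theorem}\label{thm:critical}
Under the hypotheses of Theorem \ref{thm:limit}, let $0<\tau<\infty$ and let $\cJ$ be $\cJ_\bW$ or $\cJ_p$. Every minimizer of $\cI$ exhausts both budgets and minimizes \eqref{eq:pointwise} for almost every $x$ with $m(x)>0$.

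Suppose also that $\{x:m(x)>0,\ \Theta(x)=t\}$ has measure zero for every $t$. Then the minimizer $(n,g)$ is unique, and every asymptotically optimal sequence satisfies
$$
N^{-1}\nu_{\mu_\eps}\rightharpoonup n\,dx,\qquad\gamma^{-1}\mu_\eps\rightharpoonup\tau^{-1}g\,dx .
$$
\end{theorem}

For the weighted trace, $\Theta=w^{4-d}q^{2-2d}(\det\kappa)^3$. The condition holds, for example, if $\kappa$ and $q$ are constant and $\bW=z_0\otimes z_0$ for a nonconstant real-valued analytic $z_0$.

\subsection{Consequences}
We first determine how many devices a given total gain can make use of.

\begin{corollary}
Assume the hypotheses of Theorem \ref{thm:limit} on the system and the criterion. As $N,\gamma\to\infty$, we have $\cJ^*(N,\gamma)/\cJ^*(\infty,\gamma)\to1$ if and only if $N/\gamma^{d/4}\to\infty$.
\end{corollary}
\begin{proof}
Pass to a subsequence satisfying \eqref{eq:regime}. By Theorem \ref{thm:explicit}, the ratio tends to $1$ if $\tau=0$ and to $\infty$ if $\tau=\infty$. If $0<\tau<\infty$, it tends to $\cI(n,g)/I_0$. Here $(n,g)$ is a minimizer, and $I_0$ is the minimum of $\cI(\infty,\cdot)$ with gain budget $\tau$. By Lemma \ref{lem:cell}(iv), $f(x,n,g)>f(x,\infty,g)$ almost everywhere on $\{m>0\}$. For the integral criteria this gives $\cI(n,g)>I_0$. For $\cJ_\infty$, equality would force $g$ to minimize $\cI(\infty,\cdot)$. Then $f(x,\infty,g)=I_0$ almost everywhere, which contradicts the strict inequality.
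\end{proof}

The explicit laws do not depend on the freedom to choose the individual gains.

\begin{corollary}
Theorem \ref{thm:explicit} remains true when $N$ and $\gamma$ are finite and only designs $\mu=(\gamma/N)\sum_{i=1}^N\delta_{x_i}$ are allowed, with repeated locations permitted. In both regimes the stated limit is then the limit of $N^{-1}\sum_i\delta_{x_i}$.
\end{corollary}
\begin{proof}
The lower bound is unchanged. If $\tau=\infty$, each device constructed in \S\ref{sec:upper} has gain $O(\eps^{d-4})=o(\gamma/N)$, so we may raise it to $\gamma/N$. If $\tau=0$, round each gain up to a multiple of $\gamma/N$. This costs $O(\eps^{-d})\gamma/N=o(\gamma)$, which the unused budget covers. Any remaining devices are placed arbitrarily.

For $\tau=0$, the empirical measure equals $\mu/\gamma$. For $\tau=\infty$, it is a probability measure that dominates $\nu_\mu/N$, and the latter converges to a probability measure.
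\end{proof}

Identical devices of fixed quality have $\gamma$ proportional to $N$, and so obey the law $\varrho_0$. Finally, the weighted trace laws persist for nonlinear plants.

\begin{corollary}
Let $z_0\ne0$, and let $\mathcal N:H\to H$ be globally Lipschitz with $\mathcal N(0)=0$. Add $\mathcal N(z)$ to the right side of \eqref{eq:state}, and let $\widetilde V_\mu(z_0)$ be the resulting infimum of \eqref{eq:cost}. Then Theorems \ref{thm:limit}--\ref{thm:critical} hold for the criterion $\widetilde V_\mu(z_0)$, with the same hypotheses and limits as for $\bW=z_0\otimes z_0$.
\end{corollary}
\begin{proof}
Let $\mu\ge\sigma_\ell$. For $v\in L^2(\R_+;H)$, let $y(v)$ be the solution of least norm of
$$
(y,\bT\phi)=-(z_0,\phi(0))-\int_0^{+\infty}(v,\phi)\,dt\qquad(\phi\in\cV).
$$
By \eqref{eq:coercive}, $y(v)$ exists and is affine in $v$, with Lipschitz constant at most $C\ell^2$. Also $\norm{y(0)}^2=V_\mu(z_0)$.

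Represent pairs $(z,u)$ by vectors $y$ as in Lemma \ref{lem:dual}. Every nonlinear trajectory satisfies $\norm y\ge\norm{y(\mathcal N(z))}\ge\norm{y(0)}-C\ell^2\norm y$. Conversely, $y\mapsto y(\mathcal N(z))$ is a contraction for small $\ell$. Its fixed point is a nonlinear trajectory with $\norm y\le\norm{y(0)}+C\ell^2\norm y$. Thus $\widetilde V_\mu(z_0)=(1+O(\ell^2))V_\mu(z_0)$, uniformly over $\mu\ge\sigma_\ell$.

The criterion $\widetilde V_\mu(z_0)$ is nonincreasing in $\mu$. Apart from this monotonicity, \S\ref{sec:lower} and \S\ref{sec:upper} evaluate the criterion only on designs that dominate $\sigma_\ell$. Both bounds therefore carry over.
\end{proof}

\section{Discussion}\label{sec:discussion}
For parabolic systems satisfying (H1)--(H3), we have reduced the placement of many point devices to a local problem for two densities. The ratio $\gamma/N^{4/d}$ decides which resource is scarce. When devices are scarce, the weighted trace selects a quantization law, with the exponent $d/(d+2)$ familiar from \cite{GL}. All the Schatten norms considered select the volume measure of the metric $q\kappa^{-1}$. When gain is scarce, the optimal cost and the optimal distribution of gain are fully explicit. In these two regimes, a sequence of computed designs that does not approach the stated distribution cannot be asymptotically optimal.

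Several questions remain open here. We have not evaluated $F(1,\infty)$ or identified the best local pattern of devices, and the explicit densities depend on neither. For $0<\tau<\infty$ we have not proved uniqueness for the operator norm, nor for the other criteria when $\Theta$ is constant on a set of positive measure. In the latter case, two local patterns of equal efficiency could coexist in different parts of the domain. The unweighted trace is covered only for $d=1$. In dimensions two and three, the natural substitute is the trace of the difference between the open-loop and closed-loop operators, and it calls for finer high-frequency estimates than Lemma \ref{lem:local} provides.

\end{document}
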